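# A phase transition in low frequency estimation of the Lévy density of Matérn moving average random fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** A moving average random field on $\mathbb R^d$ with a fractional Matérn kernel and a compound Poisson integrator is observed at $n$ points of a grid with fixed mesh. We show that the minimax $L^2$-rate for a Lévy density of smoothness $a$ depends on the mean number of jumps per grid cell. If the mesh and this number are small, the jumps themselves can be reconstructed, and the rate is $n^{-a/(2a+1)}$. If this number is large and $d\ge2$, the rate is $\exp(-(\log n)^{1/d+o(1)})$, which is slower than every power of $n$.

## 1. Introduction

Let $\Lambda=\sum_i x_i\delta_{s_i}$ be a compound Poisson random measure on $\mathbb R^d$ with an integrable Lévy density $v_0$. Thus the points $(s_i,x_i)$ form a Poisson process with intensity $ds\,v_0(x)dx$. We consider the moving average

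$$X(t)=\int_{\mathbb R^d}f(t-s)\,\Lambda(ds),\qquad f(s)=|s|^\nu K_\nu(|s|),\tag{1.1}$$

where $K_\nu$ is the modified Bessel function and

$$\nu>0,\qquad \alpha:=\nu+d/2\notin\mathbb N .\tag{1.2}$$

Non-Gaussian fields with Matérn kernels are common in spatial statistics, see e.g. [6]. The simplest example of (1.2) is a multiple of $e^{-|s|}$ in the plane.

Glück, Roth and Spodarev [9] estimate $v_0$ from low frequency observations of a moving average. They estimate the Lévy density of $X(0)$ and then solve an integral equation. This gives polynomial rates if, among other conditions, the characteristic function $\psi$ of $X(0)$ decays at most polynomially. For (1.1), however, $-\log|\psi(t)|$ has order $(\log t)^d$, so the condition fails whenever $d\ge2$. Are polynomial rates then impossible, or does the joint law of the sample contain information that the marginal law misses?

### Rates of convergence for $v_0$

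Both alternatives occur. Let $\lambda$ bound the jump intensity, let $\Delta$ be the mesh, and let $a$ be the Sobolev smoothness of $v_0$. Our main result, Theorem 2.1, says the following.

(a) If $\Delta$ and $\lambda\Delta^d$ are small, the minimax rate is $n^{-a/(2a+1)}$. So for every intensity, a sufficiently fine but *fixed* grid gives the rate of directly observed jumps. The ill-posedness of the integral equation disappears.

(b) If $d\ge2$ and $\lambda\Delta^d$ is large, no estimator has a polynomial rate. The minimax rate is $\exp(-(\log n)^{1/d+o(1)})$, and an estimator based on the marginal law attains it.

The closest earlier results are upper bounds. Besides [9], these are [11] for simple kernels and the logarithmic rates of [3] for $d=1$. For one-dimensional exponential shot noise, [10] gives a polynomial rate whose exponent deteriorates with the intensity. Minimax results for a semiparametric problem with special kernels on the line appear in [2]. We know of no earlier result of type (a) or (b) for spatial kernels with unbounded support.

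### The sampled convolution equation

Part (a) rests on solving $(f*\mu)(j)=Y_j$, $j\in\mathbb Z^d$, for a discrete measure $\mu$. Known sampling theorems for point sources use algebraic properties of special kernels [16] or a minimum separation of the sources [4]. A Poisson process has arbitrarily large clusters, and here each cluster affects every observation.

We first prove a stability estimate for well separated clusters. We then show that every subset of a sparse Poisson process consists of such clusters, apart from a small fraction of its points. If two solutions differed, a few real parameters would therefore determine the positions of many jumps, which is very improbable. The clustering is in the spirit of Fröhlich and Spencer [8]. The counting argument is inspired by analog compression [17].

Part (b) rests on a sampling inequality at Poisson points for the span of the lattice translates of $f$ (see [1] for random sampling of bandlimited functions). Both parts use a quantitative form of the anti-locality of fractional operators, a phenomenon going back to [14].

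### Organization of the paper

Section 2 contains the statistical results and their proofs. These use Theorems 3.4 and 3.6, which are proved independently in Section 3.

## 2. Estimation of the Lévy density of Matérn moving average random fields

### 2.1. Notation

Put $Q(R)=[-R,R]^d$, $W=Q(L)\cap\mathbb Z^d$ and $n=|W|$. We observe $Y_j=X(\Delta j)$, $j\in W$, with $\Delta$ fixed and $L\to\infty$. All assertions are for large $L$.

We write $\mathcal F$ for the Fourier transform, $H^a$ for the Sobolev space on $\mathbb R$, and $\varphi$ for the standard normal density. Fix $a>0$ and $\Theta\ge1+\|\varphi\|_{H^a}$, and let

$$\mathcal V_\lambda=\Big\{v\ge0:\ \int v\le\lambda,\ \int x^2v(x)\,dx\le\Theta\lambda,\ \|v\|_{H^a}\le\Theta\lambda\Big\},$$

$$R_n=\inf_{\hat v}\sup_{v_0\in\mathcal V_\lambda}\big(\mathbb E\|\hat v-v_0\|_{L^2(\mathbb R)}^2\big)^{1/2}.$$

The infimum runs over all estimators based on $(Y_j)_{j\in W}$. Positive constants $c,C$ may change from line to line. They never depend on $n$ or $v_0$.

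### 2.2. The minimax rates

**Theorem 2.1.** *Assume (1.2). There are $\Delta_*,\lambda_*,\lambda^*>0$, depending only on $d$ and $\nu$, such that the following holds.*

*(a) If $d\ge1$, $\Delta\le\Delta_*$ and $\lambda\Delta^d\le\lambda_*$, then*
$$c\,n^{-a/(2a+1)}\le R_n\le C\,n^{-a/(2a+1)}.$$

*(b) If $d\ge2$ and $\lambda\Delta^d\ge\lambda^*$, then*
$$\exp\big(-C(\log n)^{1/d}(\log\log n)^2\big)\le R_n\le\exp\big(-c(\log n)^{1/d}\big).$$

The four inequalities are Propositions 2.4–2.7 below.

**Remark 2.2.** A jump has $d+1$ parameters, which suggests a sharp transition at $\lambda\Delta^d=1/(d+1)$. We do not prove this, and our constants are far from that value. The estimator in (a) uses noise-free observations and is not meant to be computationally efficient.

From now on we measure space in units of the mesh and multiply the data by a known constant. Then the grid is $\mathbb Z^d$, **$\lambda$ stands for the former $\lambda\Delta^d$**, and the kernel is $f=f_0$, where

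$$f_l(z)=\int_0^\infty t^{\,l-\nu-1}\exp\Big(-t\,z\cdot z-\frac{\Delta^2}{4t}\Big)dt,\qquad l=0,1,\dots\tag{2.1}$$

For real $z$ with $|z|=r$ this equals $f_l(r):=2(\Delta/2r)^{l-\nu}K_{l-\nu}(\Delta r)$. The kernel $f$ is continuous, and

$$0<f(s)\le Ce^{-\Delta|s|/2},\qquad|\nabla f(s)|\le C/|s|.\tag{2.2}$$

### 2.3. Few jumps per cell

**Theorem 2.3.** *Let $\Delta\le\Delta_*$ and $\lambda\le\lambda_*$. There is a discrete measure $\hat\mu$, computed from $(Y_j)_{j\in W}$, with the following property. For every $v_0\in\mathcal V_\lambda$, with probability at least $1-Cn^{-3}$, the atoms of $\hat\mu$ and of $\Lambda$ in $Q(L-L^{3/4})$ correspond one-to-one, and corresponding positions and sizes differ by at most $e^{-L^{1/4}}$.*

*Proof.* Let $\mathcal T_L$ be the class from Theorem 3.4, and fix a sequence that is dense in it with respect to positions and sizes. Let $\hat\mu$ be the first member with $\max_W|f*\hat\mu-Y|\le\frac12e^{-\sqrt L}$. Put $\hat\mu=0$ if there is none.

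With probability at least $1-Cn^{-3}$, three events occur:

- the restriction $\mu$ of $\Lambda$ to $Q(2L)$ belongs to $\mathcal T_L$;
- the jumps outside $Q(2L)$ contribute at most $\frac14e^{-\sqrt L}$ to each $Y_j$ (by (2.2) and Markov's inequality);
- no jump lies within $L^{-8d}$ of the boundary of $Q(L-L^{3/4})$.

Then a suitable member exists, and $|f*(\hat\mu-\mu)|\le e^{-\sqrt L}$ on $W$. Theorem 3.4 gives the claim. ∎

By the Borel–Cantelli lemma, the values on the whole grid almost surely determine $\Lambda$, and hence the field $X$. Condition (1.2) cannot simply be dropped here. For $d=1$ and $\nu=1/2$, the data depend on the jumps in a cell only through the two sums $\sum x_ie^{\pm\Delta s_i}$.

**Proposition 2.4.** *If $\Delta\le\Delta_*$ and $\lambda\le\lambda_*$, then $R_n\le Cn^{-a/(2a+1)}$.*

*Proof.* Let $Q=Q(L-L^{3/4})$ and $U=n^{1/(2a+1)}$. Let $\hat x_k$ be the sizes of the atoms of $\hat\mu$ in $Q$. Project $|Q|^{-1}\sum_ke^{it\hat x_k}$ onto the disc of radius $\lambda$, call the result $\Phi(t)$, and put $\hat v=\mathcal F^{-1}(\Phi\,1_{[-U,U]})$.

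With the true sizes, the normalized sum has mean $\mathcal Fv_0(t)$ and variance at most $\lambda/|Q|$. Theorem 2.3 therefore gives $\mathbb E|\Phi(t)-\mathcal Fv_0(t)|^2\le C/n$ for $|t|\le U$. By Plancherel's identity, the squared risk is at most $C(U/n+U^{-2a})$. ∎

The matching lower bound needs an argument, because the sample depends on infinitely many jumps.

**Proposition 2.5.** *For all $\lambda,\Delta>0$ we have $R_n\ge cn^{-a/(2a+1)}$.*

*Proof.* The Zamir–Feder inequality [18] states that $h(AZ)\ge m\,h(Z_1)$. Here $h$ is differential entropy, $Z$ has i.i.d. coordinates, and $A$ has $m$ orthonormal rows. Suppose $Z_1$ has a density $p$ with mean $0$ and variance $1$, and let $Z'$ be standard normal. For every matrix $A$ of rank at most $n$, it follows that

$$\mathrm{KL}(AZ\,\|\,AZ')\le n\,\mathrm{KL}(p\,\|\,\varphi).$$

Apply this to the contribution of the jumps in $Q(R)$, conditionally on their positions, and let $R\to\infty$. By convexity and lower semicontinuity, the laws $P_v$ of the sample satisfy $\mathrm{KL}(P_{\lambda p}\|P_{\lambda\varphi})\le n\,\mathrm{KL}(p\|\varphi)$.

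Take $0\ne\zeta\in C_c^\infty(0,1)$ orthogonal to $1,x,x^2$. Put $k=\lceil n^{1/(2a+1)}\rceil$ and

$$p_\omega(x)=\varphi(x)+\varepsilon k^{-a}\sum_{i=0}^{k-1}\omega_i\zeta(kx-i),\qquad\omega\in\{0,1\}^k.$$

For small $\varepsilon$ we have $\lambda p_\omega\in\mathcal V_\lambda$ and $n\,\mathrm{KL}(p_\omega\|\varphi)\le C\varepsilon^2k$. The Varshamov–Gilbert lemma yields $2^{k/8}$ of these densities at mutual $L^2$-distances at least $c\varepsilon k^{-a}$. Now apply [15, Theorem 2.5]. ∎

### 2.4. Many jumps per cell

**Proposition 2.6.** *Let $d\ge2$ and $\lambda\ge\lambda^*:=2\lambda_1$, with $\lambda_1$ and $T_n$ as in Theorem 3.6. Then $R_n\ge ce^{-2aT_n}$.*

*Proof.* Put $U=e^{2T_n}$, $w(x)=\varphi(x)\sin Ux$ and $\varepsilon=cU^{-a}$. For small $c$, the densities $\lambda\varphi$ and $\lambda(\varphi+\varepsilon w/2)$ belong to $\mathcal V_\lambda$. Their $L^2$-distance has order $\varepsilon$. It suffices to show that the total variation distance between the two laws of the sample tends to zero.

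Split the jump positions into independent Poisson processes $\Pi,\Pi'$ of intensity $\lambda/2$. The sizes on $\Pi$ have density $\varphi$. Those on $\Pi'$ have density $\varphi$ or $\varphi+\varepsilon w$, respectively. Condition on $\Pi$ and $\Pi'$, and put $F(s)=(f(j-s))_{j\in W}$.

The process $\Pi$ contributes a Gaussian vector with covariance $\Sigma=\sum_{s\in\Pi}F(s)F(s)^\top$. On the event of Theorem 3.6, $b^\top\Sigma b\ge e^{-2T_n}\|b\|_\infty^2$ for all $b$. Hence, for every $s\in\mathbb R^d$,

$$\Sigma\ge\sigma(s)^2F(s)F(s)^\top,\qquad\sigma(s)=e^{-T_n}/\|F(s)\|_1 .$$

So the Gaussian vector has an independent summand $\sigma(s)ZF(s)$ with $Z$ standard normal. Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density. Changing the law of the size at one point $s\in\Pi'$ then changes the law of the sample by at most $\|w*\varphi_{\sigma(s)}\|_1$.

A Gaussian integral gives
$$\|w*\varphi_\sigma\|_1\le\exp\Big(-\frac{U^2\sigma^2}{2(1+\sigma^2)}\Big).$$
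Since $\int w=0$, we also have $\|w*\varphi_\sigma\|_1\le1/\sigma$.

Change the laws one at a time, using the first bound inside $Q(2L)$ and the second outside. The intermediate laws converge weakly, and total variation is lower semicontinuous, so the bounds may be summed. By (2.2), their sum has expectation at most
$$Cn\exp(-ce^{2T_n})+Cne^{T_n-\Delta L/4}\longrightarrow0.\qquad∎$$

**Proposition 2.7.** *For $d\ge2$ and all $\lambda,\Delta>0$ we have $R_n\le\exp(-c(\log n)^{1/d})$.*

*Proof.* Put $\kappa_v(t)=\int(e^{itx}-1)v(x)dx$ and $(\mathcal G\kappa)(t)=\int\kappa(f(s)t)\,ds$. The characteristic function of $Y_0$ is $\psi_v=\exp(\mathcal G\kappa_v)$. Uniformly on $\mathcal V_\lambda$, the functions $\kappa_v$, $\mathcal G\kappa_v$ and $\psi_v$ are Lipschitz, and
$$|\kappa_v|\le C,\qquad|\mathcal G\kappa_v(t)|\le C\log^d(2+|t|).$$
Choose $U=\exp(c(\log n)^{1/d})$ such that $|\psi_v|\ge n^{-1/10}$ on $[-U,U]$.

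*Step 1: the estimator.* Let $\hat\psi(t)=n^{-1}\sum_je^{itY_j}$. The Poincaré inequality for Poisson functionals [12, Chapter 18] gives
$$\operatorname{Var}\hat\psi(t)\le n^{-2}\iint\Big(\sum_j|tx|f(j-s)\Big)^2v_0(x)\,dx\,ds\le Ct^2/n.$$
Choose $\hat v\in\mathcal V_\lambda$, from a countable set, to minimize $\|\hat\psi-\psi_v\|_{L^2[-U,U]}$ up to $n^{-1/2}$.

With probability at least $1-n^{-1/5}$ we have $\|\psi_{\hat v}-\psi_{v_0}\|^2_{L^2[-U,U]}\le n^{-3/4}$. The loss is bounded, so we may work on this event. The Lipschitz property gives $|\psi_{\hat v}-\psi_{v_0}|\le Cn^{-1/4}$ on $[-U,U]$.

Let $D=\kappa_{\hat v}-\kappa_{v_0}$. Taking continuous logarithms gives $|\mathcal GD|\le n^{-1/10}$ on $[-U,U]$. Together with the bounds above,
$$\int|\mathcal GD(t)|^2t^{-2}dt\le U^{-1/2}.\tag{2.3}$$

*Step 2: the symbol.* As in [9, Theorem 3.4], $\mathcal G$ multiplies the Fourier transform of $G(y)=e^{-y/2}D(e^y)$ by $m(\xi)=\int f(s)^{1/2-i\xi}ds$. We claim that $|m(\xi)|\ge|\xi|^{-C}$ for large $|\xi|$.

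Let $\ell(r)=\log(f(0)/f(r))$. The expansions of $K_\nu$ at $0$ and $\infty$ give $|r^j\ell^{(j)}|\le C_j\ell$ and $r\ell'\ge c\ell$. They also show that $\ell$ varies regularly at $0$ with index $\gamma=\min(2\nu,2)$. For $\xi>0$ define $r_\xi$ by $\xi\ell(r_\xi)=1$. Then
$$|m(\xi)|=c\,r_\xi^d\,\Big|\int_0^\infty e^{-\ell(r_\xi y)/2}e^{i\xi\ell(r_\xi y)}y^{d-1}dy\Big|.$$

Insert a smooth dyadic partition of unity. For $k\ge0$ we have $\xi\ell(2^kr_\xi)\ge2^{ck}$. Repeated integration by parts thus bounds the piece with $y\asymp2^k$ by $C2^{-k}$. By dominated convergence, the integral tends to the oscillatory integral
$$\int_0^\infty e^{iy^\gamma}y^{d-1}dy=\gamma^{-1}\Gamma(d/\gamma)e^{i\pi d/(2\gamma)}\ne0.$$
This proves the claim. Since $m$ is real analytic, for large $R$ we have $|m|\ge R^{-C}$ on $[-R,R]$ outside a set of measure $1/R$.

*Step 3: inversion.* The function $D$ is bounded and Lipschitz, and $D(0)=0$. Hence $\|G\|_1\le C$ and $\|G(\cdot+h)-G\|_2^2\le C|h|$. It follows that $|\mathcal FG|\le C$ and $\int_{|\xi|>R}|\mathcal FG|^2\le C/R$. By (2.3) and Step 2,
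$$\int|D(t)|^2t^{-2}dt\le R^CU^{-1/2}+C/R\le U^{-c}$$
if $R$ is a small power of $U$.

Finally, $\mathcal F(\hat v-v_0)-D$ is constant. Bound this constant by comparing $L^2$-norms on $[T,2T]$, where $\mathcal F(\hat v-v_0)$ has norm at most $CT^{-a}$. We obtain $\|\hat v-v_0\|_2\le C(TU^{-c}+T^{-a})$. Take $T$ to be a small power of $U$. ∎

## 3. A sampled convolution equation

### 3.1. The setting

In this section constants depend only on $d$ and $\nu$, unless we say otherwise or write $C_\Delta$. Balls $B(y,r)$ are real and closed.

On the cone $\mathcal C=\{z\in\mathbb C^d\setminus\{0\}:|\operatorname{Im}z|\le|\operatorname{Re}z|/2\}$ we have $\operatorname{Re}(z\cdot z)\ge|z|^2/4$. So $f_l$ is holomorphic near $\mathcal C$. Put $q=\lceil2\nu\rceil+d+1$. For $z\in\mathcal C$,

$$|f_l(z)|\le f_l(|z|/2),\qquad|\partial^\gamma f(z)|\le C|z|^{-d-1}\quad(|\gamma|=q,\ |z|\ge1).\tag{3.1}$$

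For the second bound, differentiate (2.1) and discard the factor $e^{-\Delta^2/4t}$.

For $l-\nu\ge1/2$, the relations $(r^bK_b)'=-r^bK_{b-1}$ and $K_{b-1}\le K_b$, with $b=l-\nu$, give

$$-\Delta\le\frac{d}{dr}\log\big(r^{2(l-\nu)}f_l(r)\big)\le0,\qquad\lim_{r\downarrow0}r^{2(l-\nu)}f_l(r)=\Gamma(l-\nu).\tag{3.2}$$

The next lemma is the only place where we use $\alpha\notin\mathbb N$.

**Lemma 3.1.** *Let $\tau$ be a finitely supported signed measure, let $u=f*\tau$, and let $x\in\mathbb R^d\setminus\operatorname{supp}\tau$. Suppose that $|\partial^\gamma u(x)|\le A\omega^{|\gamma|}$ for $|\gamma|\le2l$, where $l\ge1$ and $\omega\ge\Delta$. Then, for $|\beta|\le l$,*
$$\Big|\int(x-s)^\beta f_l(x-s)\,\tau(ds)\Big|\le A\,(C\omega^2/l)^l\,(l/\omega)^{|\beta|}.$$

*Proof.* Differentiation and integration by parts in (2.1) give, for $z\ne0$,
$$\partial_if_j=-2z_if_{j+1},\qquad\Big(\sum_i\partial_i^2-\Delta^2\Big)f_j=4(j+1-\alpha)f_{j+1}.$$
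For $P=\sum p_\gamma\partial^\gamma$ with constant coefficients, put $\|P\|=\sum|p_\gamma|\omega^{|\gamma|}$. We claim that for $|\beta|\le j\le l$ there is such a $P$, of order at most $2j$, with
$$z^\beta f_j=Pf,\qquad\|P\|\le C^l(\omega^2/l)^j(l/\omega)^{|\beta|}.$$

For $\beta=0$, the second identity gives $\|P\|\le(C\omega^2)^j/j!$, and $l^j/j!\le e^l$. The general case follows by induction, with the same constant, from
$$z^{\beta+e_i}f_{j+1}=\tfrac12\beta_iz^{\beta-e_i}f_j-\tfrac12\partial_i(z^\beta f_j).$$
For $j=l$, the integral in the lemma equals $Pu(x)$. ∎

### 3.2. Separated clusters

Given integers $H$ and $r_*\ge\sqrt d$, a *system of islands* is a finite family of balls $B_i=B(y_i,r_i)$ such that $y_i\in\mathbb Z^d$, the $r_i\ge r_*$ are integers, and the balls $B(y_i,Hr_i)$ are disjoint.

Let $\Omega_i=\{z\in\mathbb C^d:\operatorname{dist}(z,B_i)<1\}$. For a signed measure $\tau_i$ on $B_i$, put
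$$N_i=\sup\Big\{\Big|\int\phi\,d\tau_i\Big|:\ \phi\text{ holomorphic and }|\phi|\le1\text{ on }\Omega_i\Big\}.$$

**Proposition 3.2.** *There are $H,r_*,\Delta_*$ such that the following holds for $\Delta\le\Delta_*$ and every system of islands. Let $\tau=\sum_i\tau_i$, where $\tau_i$ has at most $2\sqrt{r_i}$ atoms, all in $B_i$. Then*
$$\max_iN_i\le\exp\big(C\max_ir_i\big)\sup_{j\in\mathbb Z^d}|f*\tau(j)|.$$

*Proof.* Let $N=\max N_i=N_0$. Put $r=r_0$, $x=y_0+4re_1$, $u=f*\tau$ and $\|u\|=\sup_{\mathbb Z^d}|u|$. Let
$$p=\lfloor\varepsilon_1r\rfloor,\qquad l=\lfloor\varepsilon_2p\rfloor,\qquad\Delta_*=\varepsilon_1\varepsilon_2/2.$$
We choose $\varepsilon_1,\varepsilon_2$ small and $H,r_*$ large, in this order. The constants $C$ below do not depend on $\varepsilon_2$, $H$ or $r_*$. Note that $\Delta r\le l$.

*Step 1: from the grid to a polydisc.* For $i\ne0$ put $D_i=|y_i-y_0|\ge H(r+r_i)$. Let $\zeta\in\mathbb C^d$ with $|\zeta-x|\le r/2$, and let $z\in\Omega_i$. Then $\zeta-z\in\mathcal C$ for all $i$, and $D_i/2\le|\zeta-z|\le2D_i$ for $i\ne0$. The $y_i$ are distinct lattice points, so (3.1) gives $|\partial^\gamma u(\zeta)|\le CN$ for $|\gamma|=q$.

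Hence, on this complex ball, $u$ is within $CNr^q$ of a polynomial of degree less than $q$. By Cauchy's estimates, on the polydisc $\mathbb D=\{|\zeta-x|_\infty\le p\}$ it is within $CNr^q(2\sqrt d\,p/r)^p$ of its Taylor polynomial of degree $p-1$.

By Lagrange's formula, the maximum of that polynomial on $\mathbb D$ is at most $(4e)^{dp}$ times its maximum on $x+\{0,\dots,p-1\}^d$. For small $\varepsilon_1$ we conclude that
$$A:=\sup_{\mathbb D}|u|\le C^p\|u\|+Ne^{-p}.$$

*Step 2: weighted moments.* By Cauchy's estimates, Lemma 3.1 applies with $\omega=2l/p$. Put $w=f_l/f_l(4r)$. By (3.2), $f_l(4r)\ge C^{-l}(l/r^2)^l$. Therefore
$$\Big|\int\Big(\frac{x-s}{r}\Big)^\beta w(x-s)\,\tau(ds)\Big|\le C^lA,\qquad|\beta|\le l.$$

For $i\ne0$, (3.1) and (3.2) bound the integrand on $\Omega_i$ by $(2D_i/r)^l(16r/D_i)^{2(l-\nu)}$. The sum of these bounds is at most $C(Hr)^d32^l(16/H)^{l/2}$, which is at most $e^{-p}$ for large $H$ and $r_*$. Thus
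$$\Big|\int\Big(\frac{x-s}{r}\Big)^\beta w(x-s)\,\tau_0(ds)\Big|\le C^l\big(C^p\|u\|+2Ne^{-p}\big).\tag{3.3}$$

*Step 3: from moments to $N$.* Let $s\in B_0$ and $\varrho=|x-s|\in[3r,5r]$. For complex $z$ with $|z-s|<1$, (2.1) and (3.2) give
$$|\nabla f_l(x-z)|\le2(\varrho+1)f_{l+1}(\varrho-2)\le2|f_l'(\varrho-2)|\le C(l/r)f_l(\varrho).$$
For small $\varepsilon_2$, it follows that $|w(x-z)|\ge w(x-s)/2\ge C^{-l}$. So if $|\phi|\le1$ on $\Omega_0$, then $F=\phi/w(x-\cdot)$ is holomorphic and bounded by $C^l$ there.

Let $s_0,\dots,s_{k-1}$ be the atoms of $\tau_0$, where $k\le2\sqrt r\le l$. Kergin's polynomial
$$P(s)=\sum_{j<k}\int_{\Sigma_j}D^jF\Big(\sum_{i\le j}t_is_i\Big)[s-s_0,\dots,s-s_{j-1}]\,dt$$
agrees with $F$ at these atoms [13]. Here $\Sigma_j$ is the standard simplex, of volume $1/j!$. By Cauchy's estimates, the coefficients of $P$ in the variable $(x-s)/r$ have absolute sum at most $C^l(Cr)^k$.

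Since $\int\phi\,d\tau_0=\int P(s)w(x-s)\tau_0(ds)$, (3.3) yields
$$N\le(Cr)^{2\sqrt r}\,C^l\big(C^p\|u\|+2Ne^{-p}\big).$$
Choose $\varepsilon_2$ such that $C^l\le e^{p/2}$. For large $r_*$ we obtain $N\le e^{Cr}\|u\|+N/2$. ∎

We fix these $H,r_*,\Delta_*$. Call a set of $k$ points *$\chi$-tight* if it has a spanning tree whose edges $e$ satisfy
$$\sum_e\log(1+|e|)\le\chi(k-\sqrt k).$$
Singletons are tight.

**Lemma 3.3.** *For every $\varepsilon\in(0,1)$ there are $\chi$ and $C_\varepsilon$ with the following property. Let $A$ be the union, counted with multiplicity, of two finite subsets of $\mathbb R^d$. Suppose neither contains a $\chi$-tight set of more than $K$ points, where $K\ge2$. Then there is a system of islands with radii $r_i\le K^{C_\varepsilon}$ that covers at least $(1-\varepsilon)|A|$ points of $A$, and each $B_i$ contains between $1$ and $\sqrt{r_i}$ of them.*

*Proof.* Partition each of the two sets into as few tight sets as possible. A point has *level* $m\ge1$ if its part has size in $[2^{m-1},2^m)$.

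The union of two parts of one partition is not tight. If both have at least $k$ points, their distance $D$ therefore satisfies
$$\log(1+D)>\chi(2-\sqrt2)\sqrt k.\tag{3.4}$$

Put $\rho_t=r_*(3H)^t$ and $K_m=4^{m+1}/\varepsilon$. Choose an integer $T$ such that $\sqrt{\rho_{mT}}$ and $(1+\varepsilon/2)^{mT}$ exceed $K_m$ for all $m$. Let $D_m=\rho_{2mT}+\sqrt d$. Since $\log D_m=O(m)$, (3.4) allows us to choose $\chi$ such that every ball of radius $D_m$ contains fewer than $2^{m+1}$ points of level $m$.

For $y\in A$, let $\bar y$ be a nearest lattice point and put $k_t(y)=|A\cap B(\bar y,\rho_t)|$. Call a point $y$ of level $m$ *crowded* if $k_{2mT}(y)>K_m$. Counting pairs at distance at most $D_m$ shows that there are at most $2^{m+1}|A|/K_m$ crowded points of level $m$. In total, at most $\varepsilon|A|/2$ points are crowded.

If $y$ is not crowded, there is $t=t(y)\in[mT,2mT)$ with
$$k_{t+1}(y)\le(1+\varepsilon/2)k_t(y),\qquad k_t(y)\le K_m\le\sqrt{\rho_t}.$$
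By Vitali's lemma, there is a disjoint subfamily of the balls $B(\bar y,H\rho_{t(y)})$ whose threefold dilates cover all uncrowded points. The corresponding balls $B(\bar y,\rho_{t(y)})$ form a system of islands. They contain at least
$$\frac{1-\varepsilon/2}{1+\varepsilon/2}\,|A|\ge(1-\varepsilon)|A|$$
points. The bound on the radii follows from $m\le1+\log_2K$. ∎

### 3.3. Solution theory for sparse Poisson sources

A *configuration* is a finite set of atoms $(s,x)\in Q(2L)\times\mathbb R$, identified with $\sum x\delta_s$. When two configurations are compared, atoms $(s,x)$ and $(s',x')$, one from each, are *$\eta$-partners* if $|s-s'|\le\eta$ and $|x-x'|\le\eta$. In this subsection $C$ may also depend on $\Delta$ and $\Theta$.

**Theorem 3.4.** *There is $\lambda_*>0$, depending only on $d$ and $\nu$, such that for $\Delta\le\Delta_*$ there are classes $\mathcal T_L$ of configurations with the following properties.*

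*(a) If $v_0\in\mathcal V_{\lambda_*}$, the restriction of $\Lambda$ to $Q(2L)$ belongs to $\mathcal T_L$ with probability at least $1-Cn^{-3}$.*

*(b) If $\mu,\mu'\in\mathcal T_L$ and $|f*(\mu-\mu')|\le e^{-\sqrt L}$ on $W$, then each of their atoms in $Q(L-L^{3/4})$ has a unique $e^{-L^{1/4}}$-partner.*

*Proof.* Put
$$M=8^{5(d+1)},\qquad\varepsilon=\frac1{200(d+1)M},\qquad\delta=L^{-8d},$$
and take $\chi$ from Lemma 3.3. Call a configuration *regular* if:

- it has at most $L^{d+1}$ atoms, all with $\delta\le|x|\le1/\delta$;
- its positions are at distance at least $\delta$ from each other and from $\mathbb Z^d$;
- its positions contain no tight set of more than $\log^2L$ points.

*Step 1: regularity is typical.* The first two conditions fail with probability $O(L^{-3d})$, since $\int_{|x|<\delta}v_0\le C\sqrt\delta$ and $\int_{|x|>1/\delta}v_0\le C\delta^2$.

By Mecke's formula and Cayley's count of trees, the expected number of tight sets of $k$ jump positions in $Q(2L)$ is at most
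$$\frac{\lambda_*^k}{k!}\,k^{k-2}\,(4L)^d\,e^{(d+1)\chi k}\Big(\int(1+|y|)^{-d-1}dy\Big)^{k-1}.$$
Choose $\lambda_*$ so that this is at most $(4L)^de^{-k}$ for all $k$. Summing over $k>\log^2L$ handles the third condition.

For regular configurations, partners are unique by separation. Call a pair $(\mu,\mu')$ of regular configurations *ambiguous* if it satisfies the hypothesis on $f*(\mu-\mu')$ in (b) but not the conclusion.

*Step 2: a code for an ambiguous pair.* For $0\le i\le I=\lfloor\log L/(4\log8)\rfloor$, put
$$\eta_i=\exp(-8^{-i}\sqrt L)\le e^{-L^{1/4}},\qquad Q_i=Q(L-iL^{2/3}).$$
Let $m_i$ count the atoms of $\mu$ and $\mu'$ in $Q_i$ that have no $\eta_i$-partner. Then $m_0\ge\dots\ge m_I\ge1$ and $m_0\le2L^{d+1}<M^I$. So $m_{i+1}\ge m_i/M$ for some $i<I$.

Fix such an $i$, and write $m=m_i$, $\eta=\eta_i$ and $h=\eta_{i+1}=\eta^{1/8}$. Call an atom *unmatched* if it has no $\eta$-partner.

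Divide $Q_i\setminus Q_{i+1}$ into $\lceil1/\varepsilon\rceil$ cubical shells of equal width. One of them contains at most $\varepsilon m$ unmatched atoms. Let $Q^-\subset Q^*\subset Q^+$ be its inner, middle and outer cubes.

Apply Lemma 3.3 to the unmatched atoms in $Q^-$. It gives islands of radii at most $(\log L)^C$. Let $\sigma_1$ be the part of $\mu-\mu'$ formed by those of these atoms that lie in the islands. Let $\sigma_2$ be the part formed by the other unmatched atoms in $Q^+$. Then $\sigma_2$ has at most $2\varepsilon m$ atoms. Also, at least $m/M-\varepsilon m\ge m/(2M)$ of the atoms forming $\sigma_1$ have no $h$-partner.

By (2.2), the matched pairs contribute at most $L^C\eta$ at any lattice point. Contributions across half a shell are at most $L^Ce^{-cL^{2/3}}\le\eta$. Hence
$$|f*(\sigma_1+\sigma_2)|\le L^C\eta\ \text{ on }Q^*\cap\mathbb Z^d,\qquad|f*\sigma_1|\le\eta\ \text{ on }\mathbb Z^d\setminus Q^*.\tag{3.5}$$

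The *code* of the pair consists of $i$, $m$, the shell, the islands, and the atoms of $\sigma_2$ rounded to $\eta\mathbb Z^{d+1}$. There are at most $m$ islands. So, for given $i$ and $m$, the number of codes is at most
$$L^{Cm}\eta^{-2(d+1)\varepsilon m}=L^{Cm}\eta^{-m/(100M)}.\tag{3.6}$$

For each code that occurs, fix one ambiguous pair with this code. Let $\tilde\sigma_1$ be its first part, and let $Z$ be the set of positions of the atoms forming $\tilde\sigma_1$. Thus $Z$ depends only on the code, and $|Z|\le m$.

*Step 3: the code locates many atoms.* We claim that for every ambiguous pair with this code, each atom of $\sigma_1$ without an $h$-partner lies within distance $h$ of $Z$.

Put $\tau=\sigma_1-\tilde\sigma_1$. The two second parts have the same rounding, so (3.5) and (2.2) give $|f*\tau|\le L^C\eta$ on $\mathbb Z^d$. Factors $\exp((\log L)^C)$ are $\eta^{-o(1)}$, uniformly in the code. By Proposition 3.2, every island $B$ therefore satisfies
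$$\Big|\int_B\phi\,d\tau\Big|\le\eta^{1-o(1)}\sup_\Omega|\phi|\tag{3.7}$$
for polynomials $\phi$, where $\Omega$ is the complex neighbourhood of $B$.

Suppose the claim fails for an atom $(s,x)$ in an island $B$, say an atom of $\mu$. At most $(\log L)^C$ atoms form $\tau$ in $B$. Apart from $(s,x)$, at most three are at distance less than $\delta/2$ from $s$: one atom $(s',x')$ of $\mu'$, and two with positions in $Z$. The last two are at distance more than $h$ from $s$.

For $y\ne s$ put $\ell_y(z)=(z-y)\cdot(s-y)/|s-y|$. This affine function vanishes at $y$ and equals $|s-y|$ at $s$.

If $(s',x')$ is absent or $|s-s'|>h^4$, let $\phi$ be the product of the $\ell_y$ over all other atoms forming $\tau$ in $B$. Then
$$\Big|\int_B\phi\,d\tau\Big|=|x\phi(s)|\ge h^6\eta^{o(1)}=\eta^{3/4+o(1)}.$$

If $|s-s'|\le h^4$, then $|x-x'|>h$. Omit the factor belonging to $s'$. Then
$$\Big|\int_B\phi\,d\tau\Big|=|x\phi(s)-x'\phi(s')|\ge h^3\eta^{o(1)}-h^4\eta^{-o(1)}=\eta^{3/8+o(1)}.$$

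In both cases $\sup_\Omega|\phi|\le\eta^{-o(1)}$, which contradicts (3.7). The claim follows.

*Step 4: the class $\mathcal T_L$.* Let $\mathcal T_L$ consist of the regular configurations that, for every code, have fewer than $m/(4M)$ atoms within distance $h$ of $Z$. By Steps 2 and 3, one member of every ambiguous pair lies outside $\mathcal T_L$. This proves (b).

For a fixed code, the number of jumps within distance $h$ of $Z$ is Poisson with mean at most $Cmh^d\le\eta^{1/9}$. It reaches $m/(4M)$ with probability at most $\eta^{m/(36M)}$. By (3.6), the sum over all codes is at most
$$\sum_{i<I}\sum_{m\ge1}\big(L^C\eta_i^{1/(60M)}\big)^m\le e^{-L^{1/5}}.$$
Together with Step 1, this proves (a). ∎

### 3.4. A sampling inequality at Poisson points

For $b\in\mathbb R^W$, extended by zero, put $g_b=\sum_jb_jf(\cdot-j)$. A *cell* is a cube $j+[0,1)^d$ with $j\in\mathbb Z^d$. Call the cell with centre $x$ *$t$-quiet* if $|g_b|\le e^{-t}$ on at least half of $x+Q(\varrho_0)$. The small constant $\varrho_0$ is fixed in the next proof.

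**Lemma 3.5.** *There is $\theta\in(0,1/2)$ such that the following holds for all $t\ge C_\Delta$. If $\|b\|_\infty\le1$ and the cell with centre $x$ is $t$-quiet, then*
$$|b_j|\le e^{-2\theta t}\ \text{ for }|j-x|_\infty\le\sqrt t,\qquad|b_j|\le\tfrac12\ \text{ for }|j-x|_\infty\le\frac{\theta t}{\log t}.$$

*Proof.* By (3.1), $g_b$ is holomorphic and bounded by $C_\Delta$ on the complex ball of radius $1/8$ about $x$. On the polydisc of radius $\varrho_0$, it is within $C_\Delta(8\sqrt d\varrho_0)^k$ of its Taylor polynomial of degree $k$.

A polynomial of degree $k$ that is bounded by $1$ on half of a cube is bounded by $C^k$ on that cube [7]. By Lagrange's formula, the same holds on the corresponding polydisc. Here $C$ does not depend on the size of the cube.

For small $\varrho_0$ we thus get $|g_b|\le C^ke^{-t}+C_\Delta e^{-k}$ on the polydisc. Taking $k$ proportional to $t$ gives $|g_b|\le e^{-\vartheta t}$ there, with $\vartheta=\vartheta(d)>0$. Lemma 3.1 with $\omega=2l/\varrho_0$ yields, for $l\ge C_\Delta$ and $|\beta|\le l$,
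$$\Big|\sum_jb_j(x-j)^\beta f_l(x-j)\Big|\le(Cl)^le^{-\vartheta t}.\tag{3.8}$$

Let $T\ge C_\Delta$ be an integer and put $l=2dT$. Suppose $|j_0-x|_\infty\le\rho$, where $1\le\rho\le T/(2\sqrt d)$. Consider
$$P(z)=\prod_{i=1}^d\prod_{m=1}^T\big((z-x+j_0)_i^2-m^2\big).$$
This polynomial has degree $l$, and its coefficients have absolute sum at most $(2T)^l$. Moreover $|P(x-j_0)|=(T!)^{2d}\ge(T/e)^l$.

Put $k=|j-j_0|_\infty$. If $0<k\le T$, then $P(x-j)=0$. If $k>T$, then $|P(x-j)|\le k^l$, and (3.2) gives
$$f_l(x-j)\le(2\sqrt d\rho/k)^{2(l-\nu)}f_l(x-j_0).$$
Also $f_l(x-j_0)\ge T^{-2l}e^{-\Delta T}$. Apply (3.8) to $P$, isolate the term $j_0$, and sum over $k>T$. This gives
$$|b_{j_0}|\le T^{CT}e^{-\vartheta t}+(C\rho/T)^l.$$

Take $T=\lfloor ct/\log t\rfloor$, with $c$ so small that the first term is at most $e^{-\vartheta t/2}$. For small $\theta$, the choices $\rho=\sqrt t$ and $\rho=\theta t/\log t$ give the two claims. ∎

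**Theorem 3.6.** *Let $d\ge2$. There are $\lambda_1$ and $C$ such that the following holds for every $\Delta>0$. If $\Pi$ is a stationary Poisson process of intensity at least $\lambda_1$, then with probability tending to one,*
$$\|b\|_\infty\le e^{T_n}\sup_{s\in\Pi}|g_b(s)|\qquad\text{for all }b\in\mathbb R^W,$$
*where $T_n=C(\log n)^{1/d}(\log\log n)^2$.*

*Proof.* By thinning, we may assume that the intensity equals $\lambda_1$. Put
$$t_0=\theta^{-1}(\log n)^{1/d}\log\log n,\qquad t_i=\theta^{-i}t_0,$$
and let $I$ be minimal with $t_I\ge t_0\log\log n$.

Group the cells into cubical *blocks* of side $\lfloor\sqrt{t_0}\rfloor$. For a union $S$ of blocks, the volume $|S|$ equals the number of its lattice points. For $j_0\in W$, let $Q_i(j_0)$ be the union of the blocks meeting $j_0+Q(Kt_i)$. By (2.2), we can fix $K=K(\Delta)\ge1$ such that
$$\sum_{j\notin Q_{i+1}(j_0)}f(s-j)\le e^{-2t_i},\qquad s\in Q_i(j_0).\tag{3.9}$$

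*Step 1: a typical event.* Let $\varepsilon=\frac12(2\varrho_0)^d\theta^{3d}$. We claim that the following holds with probability tending to one. For all $j_0\in W$, all unions of blocks $S'\subset S\subset Q_I(j_0)$, and all $h\in\operatorname{span}\{f(\cdot-j):j\in S\cap\mathbb Z^d\}$,
$$|h|\le1\text{ on }\Pi\cap S'\quad\Longrightarrow\quad|\{s\in S':|h(s)|>1\}|\le\varepsilon(|S|+\log n).\tag{3.10}$$

This is trivial if $|S|\le\varepsilon\log n$. Otherwise we use the $\varepsilon$-net theorem [5]. For a class of VC dimension at most $D$ and $m\ge\max(D,8/\varepsilon')$, the probability that $m$ i.i.d. points miss some member of probability greater than $\varepsilon'$ is at most $2(2em/D)^D2^{-\varepsilon'm/2}$.

The sets $\{s\in S':h(s)>1\}$ have VC dimension at most $D=2|S|$. Apply the theorem to uniform points in $S$, with $\varepsilon'=\varepsilon/2$ and $m=\lceil\lambda_1|S|/2\rceil$. The process $\Pi$ has fewer than $m$ points in $S$ with probability at most $e^{-\lambda_1|S|/8}$. If $\lambda_1$ is large in terms of $\varepsilon$, then (3.10) fails for a given pair $(S,S')$ with probability at most $e^{-(1+2/\varepsilon)|S|}$.

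The set $Q_I(j_0)$ has at most $(\log n)^C$ blocks, each of volume at least $\sqrt{\log n}$. So there are at most $ne^N$ triples $(j_0,S,S')$ with $|S|=N$. Summing over $N>\varepsilon\log n$ proves the claim.

*Step 2: iteration.* Assume (3.10). Suppose that $\|b\|_\infty=|b_{j_0}|=1$ and $|g_b|\le e^{-t_I}$ on $\Pi$. We derive a contradiction.

Let $S_0$ be the union of the blocks contained in $j_0+Q(\theta t_0/\log t_0)$. Then $|S_0|\ge\log n$. For $i\ge1$, let $S_i$ be the union of $S_0$ and all blocks in $Q_i(j_0)$ that contain some $j$ with $|b_j|>e^{-2\theta t_i}$. These sets increase with $i$. By Lemma 3.5, no cell of $S_i$ is $t_i$-quiet.

For $i<I$, let $h=\sum_{j\in S_{i+1}}b_jf(\cdot-j)$. Since $\theta t_{i+1}=t_i$, (3.9) gives
$$|g_b-h|\le C_\Delta e^{-2t_i}\le\tfrac14e^{-t_i}\quad\text{on }S_i.$$
Hence $|h|\le\frac12e^{-t_i}$ on $\Pi\cap S_i$. On the other hand, $|h|>\frac12e^{-t_i}$ on a subset of $S_i$ of measure at least $\frac12(2\varrho_0)^d|S_i|$. Applying (3.10) to $2e^{t_i}h$ yields
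$$|S_i|\le\theta^{3d}(|S_{i+1}|+\log n).$$

Iterating, and using $|S_I|\le C_\Delta t_I^d$, we obtain
$$|S_0|\le C_\Delta(t_0/t_I)^{3d}t_I^d+\tfrac13\log n\le\frac{C_\Delta\log n}{(\log\log n)^d}+\tfrac13\log n.$$
This contradicts $|S_0|\ge\log n$. Since $t_I\le C(\log n)^{1/d}(\log\log n)^2$, the theorem follows. ∎
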